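# Minimax Regret for Multi-armed Bandit Problem with High-dimensional Covariates and Many Non-competitive Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what an arm that is never optimal costs in a linear bandit with covariates. There are $l$ arms with separate $q$-sparse coefficient vectors in $\mathbb R^p$, at most $m$ arms are competitive, and the covariates follow an unknown log-concave law. No gap, margin or eigenvalue condition is imposed. Up to logarithmic factors, the minimax regret over $N$ visits is at least the smaller of $N$ and
$$\sqrt{N\big(mq+l\min\{q,\sqrt p\}\big)}.$$
We attain this rate for every $m$ when $q\le\sqrt p$, for every $q$ when $m$ is of order $l$, and, past a burn-in, for every $q$ when $m$ is bounded. In the last case a non-competitive arm can be discarded without being estimated: its effective dimension is at most $\sqrt p$ even if its coefficients are dense. Under margin and gap conditions, the same algorithms have regret polylogarithmic in $N$. The results are information-theoretic, and the algorithms are not computationally efficient.

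**Key Words:** arm screening, contextual bandits, forward selection, log-concave distribution, minimax regret

## 1. Introduction

A service that makes personalized decisions often has far more options than it needs. A news site holds many articles and a drug screen holds many compounds, yet only a handful may be best for anyone. The others must still be tried, because an option with a poor average reward can be the best one for some subpopulation. The multi-armed bandit problem with covariates lets us ask how much these trials must cost.

Without covariates, a sub-optimal arm is dismissed by estimating one mean (Lai and Robbins, 1985). With covariates, both nonparametric models (Yang and Zhu, 2002; Perchet and Rigollet, 2013) and linear models with arm-specific coefficients (Goldenshluger and Zeevi, 2013) have been studied. For high-dimensional linear models, Bastani and Bayati (2020) and Qian, Ing and Liu (2024) divide the arms into two groups. A bounded number are *competitive*: each is optimal on a region of constant probability on which the covariates are well conditioned. The rest are *non-competitive*: each is sub-optimal everywhere by a gap.

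Both papers screen out the second group by estimating every coefficient vector. For a gap $N^{-\psi}$ with $\psi\le1/4$, Qian et al. obtain regret $lq^2N^{2\psi}+q\sqrt N$ up to logarithms, without a margin condition. Their lower bound involves $N$ only, and they ask for one that matches in the sparsity. Without assumptions on the arms, the best bounds we know are $\sqrt{lpN}$ from dense linear bandits (Chu et al., 2011) and $l\sqrt{qN}$ from reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Neither improves when most arms are non-competitive.

We replace the conditions on the arms by log-concavity of the covariate law. This covers the uniform example and the Gaussian simulation design of Qian et al., although neither set of assumptions contains the other. There are three contributions.

First, we attain regret $\sqrt{lqN}$ for arbitrary sparse coefficients (Theorem 1). The proof rests on a potential inequality with no polynomial dependence on $p$.

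Second, when few arms are competitive, we attain regret $\sqrt{N(q+l\sqrt p)}+p$ (Theorem 2). The algorithm does not know how many arms are competitive, and it satisfies an oracle inequality over all subsets of arms. For example, let $l=q=p$ and let $m$ be bounded. The per-visit regret then vanishes after about $p^{3/2}$ visits, although the model has $p^2$ unknown coefficients.

Third, we prove a lower bound in all five parameters (Theorem 3), which identifies the minimax rate and its change of form at $q=\sqrt p$. We also show that both algorithms adapt to margin and gap conditions (Theorem 4).

Several related lines of work deserve credit. Liu and Song (2025) study arm-specific sparse models with log-concave covariates. Under further conditions they obtain logarithmic regret that is nearly optimal in $q$, $p$ and $N$. Ren and Zhou (2024) and Lee, Hwang and Oh (2025) treat a coefficient vector shared by all arms. The threshold $\sqrt p$ is familiar from signal detection (Ingster, Tsybakov and Verzelen, 2010).

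Closest in spirit, Kong, Valiant and Brunskill (2020) estimate the optimal policy value under Gaussian covariates from about $\sqrt p$ rewards per arm, and give a lower bound that allows adaptive sampling. Lee et al. (2023) treat more general covariates with known moments, at a cost exponential in the inverse accuracy, and test whether a set of treatments should be enlarged. They and Foster, Krishnamurthy and Luo (2019) use such estimators to select among nested feature sets. Our question concerns the regret paid to select arms, which requires controlling what each test costs while it runs. We also use optimism over whole policies (e.g., Jin, Liu and Miryoosefi, 2021) and greedy submodular maximization (Nemhauser, Wolsey and Fisher, 1978).

Section 2 gives the setting, and Sections 3 and 4 describe the algorithms. Sections 5 and 6 state the regret bounds. The proofs are in the Supplement.

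## 2. Setting for linear bandits with many arms

At visit $n\le N$, the agent sees $X_n\in\mathbb R^p$, chooses $I_n\in\mathcal I=\{1,\dots,l\}$, and receives $f_{I_n}(X_n)+\varepsilon_{I_n,n}$, where $f_i(x)=x^T\beta_i$. The vectors $(X_n,\varepsilon_{1,n},\dots,\varepsilon_{l,n})$ are i.i.d. The agent knows $N,l,p\ge2$ and $1\le q\le p$, but not the covariate law $P$.

### 2.1. Definitions and assumptions

**Assumption 1.** $X=(1,\tilde X)$, where $\tilde X$ has a log-concave density on $\mathbb R^{p-1}$.

**Assumption 2.** For every arm, $\|\beta_i\|_0\le q$, $\mathrm Ef_i(X)^2\le1$, and $\mathrm E(e^{t\varepsilon_{i,n}}\mid X_n)\le e^{t^2/2}$ for all real $t$.

Write $\Sigma=\mathrm EXX^T$ and $\|v\|_A^2=v^TAv$. For a law $\nu$, write $\nu(g)=\int g\,d\nu$ and $\|g\|_\nu^2=\nu(g^2)$. Set
$$\lambda=\lceil C_0\log(Nlp)\rceil,\qquad\iota=(Nlp)^{-10}.$$
The letters $c,C$ denote absolute constants that do not depend on $C_0$, and $a\lesssim b$ means $a\le\lambda^Cb$. A quantity is *negligible* if it is at most $(Nlp\lambda)^Ce^{-c\lambda}$, and an event is negligible if its probability is. We fix $C_0$ so large that $\lambda$ dominates the constants in the proofs and every negligible quantity that occurs is below $\iota$.

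Assumption 1 is preserved by conditioning on a convex set of positive probability. For any law $\nu$ satisfying it and any linear $g\ne0$, we use three published facts.

* **(L1)** $\nu(|g|>t\|g\|_\nu)\le2e^{-c_0t}$ for an absolute constant $c_0>0$ (Borell, 1974).
* **(L2)** $\nu(|g|\le t\|g\|_\nu)\le Ct$ (Carbery and Wright, 2001).
* **(L3)** If $g_1,\dots,g_k$ are linear, centered and orthonormal in $L^2(\nu)$, then $\nu(\sum_jg_j^2\le k/4)\le Ce^{-c\sqrt k}$ (Guédon and Milman, 2011).

By (L1), $\|X\|_{\Sigma^{-1}}\le\lambda\sqrt p$ outside a negligible event, and for every set $A$,
$$\nu(|g|^r1_A)\le\|g\|_\nu^r\{\lambda^r\nu(A)+\iota\},\qquad r=1,2.\tag{1}$$

### 2.2. Algorithm evaluation

With $f^*=\max_if_i$, the regret is $R_N=\sum_n\{f^*(X_n)-f_{I_n}(X_n)\}$. For a set of arms $S$ and a policy $\pi:\mathbb R^p\to\mathcal I$, define
$$V(S)=\mathrm E\max_{i\in S}f_i(X),\qquad V(\pi)=\mathrm Ef_{\pi(X)}(X).$$
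By (L1), $V(\mathcal I)-V(\pi)\le\lambda$ for every policy. The sets $\{\pi=j\}$ are called the *cells* of $\pi$.

For $2\le m\le l$, let $\mathcal P_m$ contain the instances satisfying Assumptions 1 and 2 for which $V(S)=V(\mathcal I)$ for some $S$ with $|S|\le m$. Define
$$\mathcal R_m=\inf_{\text{algorithms}}\ \sup_{\mathcal P_m}\mathrm E(R_N),\qquad D_m=mq+l\min\{q,\sqrt p\}.$$
The class $\mathcal P_l$ places no restriction on which arms are optimal. The assumptions of Qian et al. (2024) force $m$ to be bounded.

### 2.3. A useful example

Let $\tilde X$ be uniform on $[-1,1]^{p-1}$, let $f_1=0$, and let $f_2(x)=-1/2+\tilde x^Tb$. If $b=(1/2,0,\dots,0)$, arm 2 is never optimal, although it has no gap. If every entry of $b$ is $\pm1/(2\sqrt{p-1})$, then $f_2(X)$ has the same mean and variance as before. For large $p$, however, arm 2 is now optimal with probability near $0.04$. Screening must therefore use more than two moments, and it must do so without learning $b$.

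## 3. A multi-stage algorithm with forward selection of arms

The first algorithm learns every arm in a given set $S$.

**Algorithm 1** (Optimistic allocation on $S$).

1. Pull each arm of $S$ exactly $\tau_0=\lambda^4q$ times, in a fixed order. At these visits $\pi_n$ is a constant policy.
2. At a later visit $n$, let $\hat W_{i,n}=\sum_{t<n:I_t=i}X_tX_t^T$. Let $\hat\beta_{i,n}$ minimize the residual sum of squares of arm $i$ over $q$-sparse vectors, and set
$$\mathcal C_{i,n}=\{\theta:\|\theta\|_0\le q,\ \|\theta-\hat\beta_{i,n}\|^2_{\hat W_{i,n}}\le\lambda^2q\}.$$
3. Choose $(\theta_{i,n})_{i\in S}\in\prod_i\mathcal C_{i,n}$ to maximize $\sum_{t<n}\max_{i\in S}X_t^T\theta_i$.
4. Follow $\pi_n(x)=\arg\max_{i\in S}x^T\theta_{i,n}$, breaking ties by the smallest index.

Every $\pi_n$ has convex cells.

The second algorithm learns only a small active set. It admits an outside arm $i$ when the *gain* $\Gamma_i=\mathrm E\{f_i(X)-f_{\pi(X)}(X)\}_+$ over the current policy is large. Gains are measured cell by cell with the *probe* of Section 4.

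**Algorithm 2** (Forward selection of arms). Start with $S=\{1\}$, $\pi\equiv1$ and $G=1$. Before each cycle, put $s=|S|$ and
$$T=\lambda^{16}s\big\lceil(q+l\sqrt p)/G^2+p/G\big\rceil .$$
If fewer than $4T$ visits remain, follow $\pi$ to the end. Otherwise run the cycle below, in which Steps 1–4 take $T$ visits each.

1. *Refit.* Run Algorithm 1 afresh on $S$.
2. *Validate.* Draw $\lambda$ of its $T$ policies uniformly with replacement, and follow each for $T/\lambda$ visits. Let $\pi$ be the one with the largest average reward.
3. *Count.* Follow $\pi$, and let $\hat\mu_j$ be the fraction of visits in cell $j$. Set $\eta_j=G\{1+1/(s\hat\mu_j)\}$, and call the cell *large* if $\eta_j\le1$.
4. *Probe.* In each large cell $j$, store the first $\lceil\lambda^{12}p/\eta_j\rceil$ covariates. Use later visits in that cell to probe the arms $i\notin S$ in turn with tolerance $\eta_j$, obtaining reports $\hat\Gamma_{ij}$. Follow $\pi$ at all visits not used by a probe.
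5. *Select.* Put $\hat\Gamma_i=\sum_{j\text{ large}}\hat\mu_j\hat\Gamma_{ij}$. If some $i\notin S$ has $\hat\Gamma_i\ge\lambda G$, add one such arm to $S$. Otherwise halve $G$.

The visits sharing one value of $G$ form a *stage*.

## 4. Gain estimation

Fix an outside arm $i$ and a cell $j$ of probability at least $\iota$. Let $\nu$ be $P$ conditioned on the cell, and let $g=f_i-f_j$. At a visit in the cell, pull $i$ or $j$ with equal probability. Let $y$ be twice the reward, with its sign reversed if $j$ was pulled. Then $\mathrm E(y\mid X)=g(X)$, and collecting the pair $(X,y)$ adds $-\nu(g)/2$ to the expected regret. By (1) and (L1), $\|g\|_\nu\le4\lambda$ and $y$ has sub-exponential norm at most $C\lambda$.

Let $\chi_\epsilon(u)=\epsilon\log(1+e^{u/\epsilon})$. This function is convex, increasing and 1-Lipschitz, and
$$u_+\le\chi_\epsilon(u)\le u_++\epsilon e^{-|u|/\epsilon},\qquad\chi_\epsilon(u+t)\le e^{|t|/\epsilon}\chi_\epsilon(u),\qquad\chi_\epsilon\le\chi_{2\epsilon}.\tag{2}$$
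Following Lepski, Nemirovski and Spokoiny (1999) and Lee et al. (2023), we smooth the target and estimate the smoothed version without bias. We need the gain only up to a constant factor.

**Proposition 1.** *Let $\epsilon,\eta\in[1/(2N),1]$. From $\lceil\lambda^{12}p/\eta\rceil$ covariates drawn from $\nu$ and $\lceil\lambda^{12}\sqrt p/\epsilon^2\rceil$ further pairs, one can compute $\hat H_\epsilon$ such that, outside a negligible event,*
$$\nu(g_+)\le\hat H_\epsilon\le C_1\{\nu(\chi_{2\epsilon}(g))+\eta\},$$
*where $C_1$ is an absolute constant.*

A *probe with tolerance $\eta$* runs through $\epsilon=1,1/2,1/4,\dots$. At each level it collects a fresh batch of $\lceil\lambda^{12}\sqrt p/\epsilon^2\rceil$ pairs and computes $\hat H_\epsilon$ and the batch mean $\bar y$. It stops and reports $\hat H_\epsilon$ as soon as
$$\epsilon^2\le\eta(|\bar y|+\epsilon)\qquad\text{or}\qquad\hat H_\epsilon\le4C_1\eta.\tag{3}$$
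If a probe runs out of visits or its estimator is undefined, it reports 0. The proofs show that these events are negligible.

**Proposition 2.** *A probe with $\eta\in[1/N,1]$ uses $K\le C\lambda^{12}\sqrt p/\eta^2$ pairs. Outside a negligible event, its report lies between $\nu(g_+)$ and $C\{\nu(g_+)+\eta\}$, and $K|\nu(g)|\le\lambda^{14}\sqrt p/\eta$.*

The regret of a probe is thus of order $\sqrt p/\eta$, although its length can be of order $\sqrt p/\eta^2$. An arm that is expensive to pull has, by (L2), little probability near the decision boundary, so a coarse resolution suffices for it.

## 5. Understanding algorithm performance

### 5.1. Outline of main analysis steps

The first step bounds the exploration needed by Algorithm 1. The usual elliptical potential argument would give a factor $\sqrt p$ in the next inequality. We remove it by showing that any allocation rule leaves only polylogarithmically many directions poorly explored.

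**Proposition 3.** *Let $A_1,\dots,A_T$ be arbitrary measurable sets, with $T\le N$. Put $\mu_t=P(A_t)$, $b_t=\int_{A_t}x\,dP$ and $W_t=\Sigma+\sum_{r<t}\int_{A_r}xx^TdP$. Then*
$$\sum_t\|b_t\|_{W_t^{-1}}\le C\lambda^2\Big\{1+\Big(\sum_t\mu_t\Big)^{1/2}\Big\}.$$

The second step shows that each cycle of Algorithm 2 either makes progress or certifies that no outside arm is useful.

**Proposition 4.** *Outside a negligible event, the following hold in every cycle.*

*(a) $V(\pi)\ge V(S)-G$.*

*(b) An admitted arm increases $V(S)$ by at least $G$.*

*(c) If $G$ is halved, then $\Gamma_i\le C\lambda G$ for all $i\notin S$.*

*(d) The sum of $K|\nu(g)|$ over the probes is at most $GT$.*

### 5.2. Upper and lower bounds on cumulative regret

#### 5.2.1 Upper bounds

**Theorem 1.** *Under Assumptions 1 and 2, outside a negligible event, Algorithm 1 satisfies*
$$\sum_{n\le T}\{V(S)-V(\pi_n)\}\le\lambda^6\sqrt{|S|qT}\qquad\text{for all }T\le N.\tag{4}$$
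*In particular, with $S=\mathcal I$, $\mathrm E(R_N)\lesssim\sqrt{lqN}$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for every nonempty $S^*\subseteq\mathcal I$ with $m=|S^*|$,*
$$\mathrm E(R_N)\le2N\{V(\mathcal I)-V(S^*)\}+\lambda^C\Big\{m^2\sqrt{N(q+l\sqrt p)}+m^3p\Big\}.$$

The first term vanishes on $\mathcal P_m$ for a suitable $S^*$. The bound also covers instances in which many arms are occasionally optimal but add little value.

**Remark 1.** Theorem 1 uses only (L1) and (L3). By the Hanson–Wright inequality, it extends to independent standardized sub-Gaussian covariates, including binary ones, with constants depending on the sub-Gaussian norm.

#### 5.2.2 Lower bound

**Theorem 3.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$ and all $2\le m\le l$,*
$$\mathcal R_m\ge\lambda^{-C}\min\{N,\sqrt{ND_m}\}.$$
*This holds even when $\tilde X$ is known to be standard Gaussian.*

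Combining the three theorems gives the minimax rate.

**Corollary 1.** *Let $N\ge\max\{N_0,D_m\}$. Up to powers of $\log(Nlp)$,*
$$\mathcal R_m\asymp\sqrt{N\big(mq+l\min\{q,\sqrt p\}\big)}$$
*in each of the following cases: (i) $q\le\sqrt p$; (ii) $m$ is at least a fixed fraction of $l$; (iii) $m$ is at most a fixed power of $\log(Nlp)$ and $ND_m\ge p^2$.*

The last inequality in (iii) is automatic when $q=p$ or $l\ge\sqrt p$. For dense coefficients, the rate is $\sqrt{lpN}$ when all arms may be competitive and $\sqrt{(p+l\sqrt p)N}$ when boundedly many are.

## 6. Adaptive performance

The next assumption collects the competitive-arm, gap and margin conditions of Qian et al. (2024, Assumptions 1, 4 and 6) under one parameter $\varpi\in(0,1]$.

**Assumption 3.** The arms split into $\mathcal I_o$ and $\mathcal I_u$. Each $i\in\mathcal I_o$ is the unique optimal arm with probability at least $\varpi$. Each $i\in\mathcal I_u$ has $f^*-f_i\ge\varpi$ almost surely. For all $\delta>0$,
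$$P(0<f^*-f_i<\delta\text{ for some }i\in\mathcal I_o)\le\delta/\varpi.$$

**Theorem 4.** *Under Assumptions 1–3, Algorithm 1 with $S=\mathcal I$ has $\mathrm E(R_N)\le(\lambda/\varpi)^Clq$, and Algorithm 2 has $\mathrm E(R_N)\le(\lambda/\varpi)^C(p+l\sqrt p)$. For $\varpi=1/\lambda$ and $N\ge N_0$, every algorithm has expected regret at least $c\min\{N/\lambda,\ lq,\ l\sqrt p\}$ on some such instance.*

Neither algorithm is told whether Assumption 3 holds. The factor $\min\{q,\sqrt p\}$ per arm therefore governs screening both with and without a margin.

## 7. Discussion

When few arms are competitive, screening by estimation is optimal up to sparsity $\sqrt p$ and can be improved polynomially beyond it. Three questions remain. For $q>\sqrt p$ and $m$ between the ranges in Corollary 1, our bounds differ by a power of $m$. We do not know whether the additive $p$ in Theorem 2, which pays for learning the covariate law, is necessary when $q\ll p$. Finally, the algorithms use best subset regression, a nonconvex maximization and a search over reference laws. We do not know whether the same rates are attainable in polynomial time.

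# Supplement

## A. Proofs of main propositions and theorems

Since $\mathrm ER_N^2\le4lN^2$, negligible events contribute at most 1 to the expected regret. We discard them as they arise.

### A.1. Proofs for Section 4

**Proof of Proposition 1.** In this proof $\Sigma=\nu(xx^T)$ and $g(x)=x^T\beta$.

*Step 1: a reference law.* Let $\hat\nu$ and $\hat\Sigma$ be the empirical law and second moment of the $M=\lceil\lambda^{12}p/\eta\rceil$ covariates. Truncate at $\|x\|_{\Sigma^{-1}}\le\lambda\sqrt p$ and apply the matrix Bernstein inequality (Tropp, 2012). Outside a negligible event,
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{\lambda^3p/M}\le\sqrt\eta/\lambda^4.\tag{A.1}$$
The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) likewise give, for all halfspaces $A$,
$$\hat\nu(A)/2-Cp\lambda/M\le\nu(A)\le2\hat\nu(A)+Cp\lambda/M.$$
Choose any law $Q$ such that

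* $\|x\|_{\hat\Sigma^{-1}}\le2\lambda\sqrt p$ on its support;
* $Q(|v^Tx|>2t\|v\|_{\hat\Sigma})\le2e^{-c_0t}$ for all $v$ and $t$;
* $\hat\nu(A)/2-\eta/\lambda^3\le Q(A)\le2\hat\nu(A)+\eta/\lambda^3$ for all halfspaces $A$.

Such a law exists, because the law of $X1(\|X\|_{\Sigma^{-1}}\le\lambda\sqrt p)$ qualifies. From now on we condition on the stored covariates.

*Step 2: an unbiased estimator.* Take $\phi$ and $\Omega=8\lambda/\epsilon$ from Lemma 2. Put $\bar n=\lambda^{10}\sqrt p/\epsilon^2$, draw $J\sim\mathrm{Poisson}(\bar n)$, and take $J$ pairs $(X_t,y_t)$. Define $\xi_t(x)=x^T\hat\Sigma^{-1}X_ty_t$ and
$$U(x)=\sum_{B\subseteq\{1,\dots,J\}}\phi^{(|B|)}(0)\,\bar n^{-|B|}\prod_{t\in B}\xi_t(x).$$
Write
$$\tilde g(x)=\mathrm E\xi_1(x)=x^T\hat\Sigma^{-1}\Sigma\beta,\qquad\kappa(x,x')=\mathrm E\xi_1(x)\xi_1(x').$$
The $r$th factorial moment of $J$ is $\bar n^r$, so $\mathrm EU(x)=\phi(\tilde g(x))$. Group pairs of subsets by $k=|B\cap B'|$, $a=|B\setminus B'|$ and $b=|B'\setminus B|$. This gives
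$$\begin{aligned}\mathrm EU(x)U(x')&=\sum_{k,a,b}\frac{\phi^{(k+a)}(0)\phi^{(k+b)}(0)}{k!\,a!\,b!\,\bar n^k}\kappa^k\tilde g(x)^a\tilde g(x')^b\\&=\sum_k\frac{\kappa^k}{k!\,\bar n^k}\phi^{(k)}(\tilde g(x))\phi^{(k)}(\tilde g(x')).\end{aligned}$$
By Lemma 2, these series converge absolutely and uniformly on the support of $Q$. Put $w=\chi_\epsilon(\tilde g)+\eta$ and $\zeta=\Omega^2|\kappa|/\bar n$. The same lemma yields
$$\mathrm{Var}\,Q(U)\le C\lambda\iint w(x)w(x')(e^\zeta-1)\,dQ\,dQ.$$

By Cauchy–Schwarz and (L1), $\mathrm E(y^2XX^T)\preceq\lambda^4\Sigma$. Hence, on the support of $Q$, $\kappa(x,x')=v_x^Tx'$ with $\|v_x\|_{\hat\Sigma}\le C\lambda^5\sqrt p$. It follows that
$$(Q\otimes Q)(\zeta>Ct/\lambda^3)\le2e^{-c_0t}.$$
Thus $\zeta\le C/\lambda^2$ outside a negligible set. That set contributes a negligible amount by Hölder's inequality, since $Q(w^4)\le C\lambda^4$ and $\iint e^{4\zeta}\le C$. As $Q(w)\ge1/(2N)$, we obtain $\mathrm{Var}\,Q(U)\le Q(w)^2/16$.

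Lemma 2 also gives $Q(w)\le\mathrm EQ(U)+\eta\le CQ(w)$. By Chebyshev's inequality, $Q(U)+\eta\in[Q(w)/2,\,CQ(w)]$ with probability at least $3/4$. Let $H$ be the median of $\lambda$ independent copies of $Q(U)+\eta$. Outside a negligible event, the available pairs suffice for these copies and $H$ lies in the same interval.

*Step 3: return to $\nu$ and $g$.* The sets $\{\chi_\epsilon(\tilde g)>t\}$ are halfspaces. Integrate the comparisons of Step 1 over $0\le t\le\lambda^3$. The remaining tails are negligible under both laws. Hence $Q(w)$ and $\nu(w)$ agree up to a constant factor.

Put $a=\sqrt\eta\|g\|_\nu/\lambda^2$. By (A.1) and (L1), $|\tilde g-g|\le a$ outside a $\nu$-negligible set. Where this holds,
$$g_+\le2\chi_\epsilon(\tilde g)+2a1(|g|\le2a),\qquad\chi_\epsilon(\tilde g)\le2\chi_{2\epsilon}(g)+a1(|g|\le2a).$$
Indeed, if $g>2a$, then $\tilde g\ge g/2$ and $\chi_\epsilon(\tilde g)\le\chi_\epsilon(g)+g/2$. If $g<-2a$, then $\chi_\epsilon(\tilde g)\le\chi_\epsilon(g/2)=\chi_{2\epsilon}(g)/2$. The remaining case follows from the Lipschitz property.

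By (L2), $a\,\nu(|g|\le2a)\le\eta$. Therefore
$$c\,\nu(g_+)\le H\le C\{\nu(\chi_{2\epsilon}(g))+\eta\},$$
and $\hat H_\epsilon=H/c$ has the stated property. □

**Proof of Proposition 2.** The first rule in (3) holds once $\epsilon\le\eta$. So all levels have $\epsilon>\eta/2$, and the bound on $K$ follows. By Bernstein's inequality, $|\bar y-\nu(g)|\le\epsilon$ at every level.

Proposition 1 gives the lower bound on the report. The upper bound is immediate if the second rule stops the probe. If the first does, then $\epsilon^2\le\eta(\|g\|_\nu+2\epsilon)$, and (2) and (L2) give
$$\nu(\chi_{2\epsilon}(g))-\nu(g_+)\le2\epsilon\,\nu(e^{-|g|/(2\epsilon)})\le\frac{C\epsilon^2}{\|g\|_\nu+2\epsilon}\le C\eta.$$

A level $\epsilon<1$ is reached only if the first rule failed at level $2\epsilon$, which implies $4\epsilon^2>\eta|\nu(g)|$. At level 1 we use $|\nu(g)|\le4\lambda$. Batch sizes grow geometrically, so $K|\nu(g)|\le C\lambda^{13}\sqrt p/\eta$. □

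### A.2. Proofs for Section 5.1

**Proof of Proposition 3.** Change coordinates so that $\Sigma=I$, and put $n_t=\sum_{r<t}\mu_r$ and $k=\lambda^2$.

We claim that, if $n_t\ge1$, then $W_t$ has at most $k$ eigenvalues below $n_t/8$. Otherwise the corresponding eigenvectors span a space containing orthonormal vectors $v_1,\dots,v_k$ that are orthogonal to $\mathrm EX$. With $w=\sum_{r<t}1_{A_r}\le N$, (L3) gives the contradiction
$$\frac{kn_t}8>\sum_jv_j^TW_tv_j\ge\mathrm E\Big\{w(X)\sum_j(v_j^TX)^2\Big\}\ge\frac k4(n_t-N\iota)\ge\frac{kn_t}8.$$

By (1), $\|b_t\|_2\le\lambda\mu_t+\iota$. Times with $\mu_t<\iota$ therefore contribute at most $2\lambda$ in total, and we set $a_t=0$ for them. For the other times put $a_t=b_t/\sqrt{\mu_t}$. Then $\|a_t\|_2^2\le4\lambda^2\mu_t$, and Cauchy–Schwarz gives
$$a_ta_t^T\preceq\int_{A_t}xx^TdP\preceq I.$$

The times with $n_t<1$ contribute at most $8\lambda^2$ to $\sum_t\|a_t\|^2_{W_t^{-1}}$. Divide the remaining times into at most $\lambda$ groups according to $2^h\le n_t<2^{h+1}$. Within group $h$, $\sum\mu_t\le2^{h+1}$. Let $W$ be the matrix at its first time, with eigenvalues $\alpha_j\ge1$ and eigenvectors $e_j$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) and Hadamard's inequality give, with $t$ ranging over the group,
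$$\sum_t\|a_t\|^2_{W_t^{-1}}\le2\log\frac{\det(W+\sum_ta_ta_t^T)}{\det W}\le2\sum_j\log\Big(1+\frac{\sum_t(e_j^Ta_t)^2}{\alpha_j}\Big).$$
By the claim, the right side is at most
$$2k\log(1+N)+16\cdot2^{-h}\sum_t\|a_t\|_2^2\le C\lambda^3.$$
Summing over groups gives $C\lambda^4$. Apply Cauchy–Schwarz to $\sum_t\sqrt{\mu_t}\|a_t\|_{W_t^{-1}}$ to finish. □

**Proof of Proposition 4.** We use Theorem 1, whose proof below does not depend on this proposition. Every executed cycle has $G\ge1/N$.

By (4), the refit policies fall short of $V(S)$ by at most $G/\lambda^2$ on average. Except with probability $2^{-\lambda}$, one of the drawn policies is within $G/2$ of $V(S)$. By Bernstein's inequality, each validation average is accurate to $G/4$. This proves (a).

Let $\mu_j=P(\pi=j)$. Chernoff's bound gives $|\hat\mu_j-\mu_j|\le\mu_j/4+G/(4s)$. A large cell has $\hat\mu_j\ge G/s$, so $\hat\mu_j/2\le\mu_j\le2\hat\mu_j$. Since $\hat\mu_j\eta_j=G\hat\mu_j+G/s$, we have $\sum_j\hat\mu_j\eta_j\le2G$. The cells that are not large therefore have total probability at most $3G$. By (1), they contribute at most $C\lambda G$ to any gain.

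In Step 4, a large cell receives at least $T\hat\mu_j/4$ visits. It needs at most
$$C\lambda^{12}(p/\eta_j+l\sqrt p/\eta_j^2)\le C\lambda^{12}\hat\mu_js(p/G+l\sqrt p/G^2)\le T\hat\mu_j/4.$$
Thus every probe finishes, and Proposition 2 gives
$$\hat\Gamma_i\le C(\Gamma_i+G),\qquad\Gamma_i\le2\hat\Gamma_i+C\lambda G.$$
The second inequality proves (c). By the first, an admitted arm has $\Gamma_i\ge2G$. Then $V(S\cup\{i\})\ge V(\pi)+\Gamma_i\ge V(S)+G$, which is (b). Finally, there are at most $ls$ probes and $\eta_j\ge G$, so the sum in (d) is at most $\lambda^{14}ls\sqrt p/G\le GT$. □

### A.3. Proofs for Section 5.2

**Proof of Theorem 1.** Put $s=|S|$ and work on the event of Lemma 1. Consider the functions $\max_{i\in S}x^T\theta_i$ with $\|\theta_i\|_0\le q$ and $\|\theta_i\|_\Sigma\le2$. They have sub-exponential norm at most $\lambda$. Their parameters have an $(N\lambda p)^{-1}$-net in $\|\cdot\|_\Sigma$ of log-cardinality at most $Csq\lambda$. By Bernstein's inequality and $\|X_t\|_{\Sigma^{-1}}\le\lambda\sqrt p$, their empirical means before visit $n>s\tau_0$ are uniformly within
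$$\delta_n=C\lambda\sqrt{sq\lambda/n}$$
of their expectations.

Let $b_{i,n}=\int_{\{\pi_n=i\}}x\,dP$. The true coefficients are feasible in Step 3, so
$$V(S)-V(\pi_n)\le\sum_ib_{i,n}^T(\theta_{i,n}-\beta_i)+2\delta_n\le4\lambda\sqrt q\sum_i\|b_{i,n}\|_{W_{i,n}^{-1}}+2\delta_n.$$
Apply Proposition 3 to the cells of each arm after the initial sampling. The cell probabilities sum to at most $T$ over all arms and visits. These visits therefore contribute at most $C\lambda^3(s\sqrt q+\sqrt{sqT})$. The initial sampling contributes at most $\lambda^5sq$. This proves (4) for $T\ge sq$. For smaller $T$, use the trivial bound $\lambda T$. □

**Proof of Theorem 2.** Whether a visit is used by a probe depends only on the past and on the cell containing the covariate. Hence $\mathrm E(R_N)$ is the expected total of two kinds of *charges*: $V(\mathcal I)-V(\pi_n)$ at each visit, where $\pi_n$ is the policy in force, and $-\nu(g)/2$ for each probe pair. We replace the charge of a validation block by its conditional expectation, which equals the charge of the preceding refit block. The total charge has second moment at most $Cl\lambda^2N^2$, so negligible events can again be discarded.

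By (4) and Proposition 4(a,d), a cycle is charged at most
$$4T\{V(\mathcal I)-V(S)\}+5GT.$$
Let $\Delta=V(\mathcal I)-V(S^*)$. When $G$ is halved, Proposition 4(c) gives
$$V(S^*)-V(S)\le\sum_{i\in S^*\setminus S}\mathrm E\Big(f_i-\max_{j\in S}f_j\Big)_+\le\sum_{i\in S^*\setminus S}\Gamma_i\le Cm\lambda G.$$
Consequently, throughout stage $G$, including the first stage,
$$V(\mathcal I)-V(S)\le\Delta+\lambda^2mG.\tag{A.2}$$
The average charge per visit in stage $G$ is thus at most $\Delta+3\lambda^2mG$. This includes the final segment, which uses the policy of the preceding cycle if there is one.

Stages with $3\lambda^2mG\le\Delta$ cost at most $2\Delta$ per visit. The other stages come first, and in each of them $V(\mathcal I)-V(S)\le4\lambda^2mG$. By Proposition 4(b), each has at most $4\lambda^2m+1$ cycles. There are at most $\lambda$ stages, so $s\lesssim m$ during this period.

With $D=q+l\sqrt p$, such a stage has length $\lesssim m^2(D/G^2+p/G)$, including any final segment. Its charge in excess of $\Delta$ per visit is therefore
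$$\lesssim\min\{mGN,\ m^3D/G\}+m^3p\le m^2\sqrt{ND}+m^3p.$$
Summing over stages completes the proof. □

**Proof of Theorem 3.** Let $\tilde X$ be standard Gaussian. We treat the two terms of $D_m$ separately.

*Part 1: the cost of screening.* Write $Z=\tilde X$ and $d=\min\{q,\lfloor\sqrt{p-1}\rfloor\}$. Fix $d$ disjoint blocks of $d$ coordinates. Draw a unit vector $u$ by choosing one uniform coordinate in each block and giving it the value $\pm d^{-1/2}$ with a random sign. For an independent copy $u'$ and $0\le\tau\le d/10$,
$$\mathrm Ee^{\tau u^Tu'}=\Big\{1+\frac{\cosh(\tau/d)-1}d\Big\}^d\le e^{0.006}.\tag{A.3}$$

Fix $\epsilon\le1/\lambda$. In the null instance, $f_1=\epsilon$ and all other means are zero. Instance $(i,u)$, with $i\ge2$, changes $f_i$ to $\epsilon u^TZ$. A reward with mean $f\in[-1,1]$ takes the values $\pm1$, and any other reward equals its mean. All these instances belong to $\mathcal P_2$.

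Fix an algorithm, and choose the arm $i\ge2$ with the fewest expected pulls under the null. Let $A$ be the event that it is pulled at most
$$n_0=\big\lfloor\min\{d/(10\lambda\epsilon^2),\ N/200\}\big\rfloor$$
times. We claim that
$$\mathrm E_uP_{i,u}(A)\ge P_0(A)-0.1.\tag{A.4}$$

The algorithm chooses which covariates to use, so a fixed-design second moment calculation does not apply. Instead, let $Y_t$ be the observed reward and $k(u,u')=1+\lambda\epsilon^2u^Tu'$. For indicators $\omega_t$ to be specified, put
$$j_t=\sum_{r\le t}\omega_r,\qquad L_t(u)=\prod_{r\le t}(1+\omega_r\epsilon Y_ru^TZ_r),\qquad\Psi_t=\mathrm E_{u,u'}\{L_t(u)L_t(u')k^{n_0-j_t}\}.$$
While $j_{t-1}<n_0$, also put
$$B_t=\mathrm E_{u,u'}\{L_{t-1}(u)L_{t-1}(u')k^{n_0-j_{t-1}-1}uu'^T\}.$$
Set $\omega_t=1$ if $I_t=i$, $j_{t-1}<n_0$ and $Z_t^TB_tZ_t\le\lambda\,\mathrm{tr}B_t$. Otherwise set $\omega_t=0$.

Every nonnegative integer power of $k$ is 1 plus a positive semidefinite kernel. Hence $B_t\succeq0$ and $\Psi_N\ge\bar L^2$, where $\bar L=\mathrm E_uL_N(u)$. Since $Z_t$ is independent of $B_t$, the trace condition fails at a given visit with probability at most $\sqrt2e^{-\lambda/4}$. Let $F$ be the event that it never fails, so that $P_0(F^c)\le\iota$.

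Under the null, the reward of arm $i$ is a fair sign. Given the past, $Z_t$ and $I_t$, the expected increment of $\Psi$ is therefore
$$\omega_t\epsilon^2(Z_t^TB_tZ_t-\lambda\,\mathrm{tr}B_t)\le0.$$
By (A.3), $\mathrm E_0\bar L^2\le\Psi_0\le e^{0.006}$. Also $\mathrm E_0\bar L=1$, so $\mathrm E_0|\bar L-1|\le0.08$.

Let $E_u=\{\max_t\epsilon|u^TZ_t|\le1\}$. On $A\cap F\cap E_u$, $L_N(u)$ is the likelihood ratio of instance $(i,u)$ to the null. Conditioning on all covariates gives
$$\mathrm E_0\{|L_N(u)|1_{E_u^c}\}\le\mathrm E\Big\{1_{E_u^c}\prod_t\max(1,\epsilon|u^TZ_t|)\Big\}=\{\mathrm E\max(1,\epsilon|u^TZ|)\}^N-P(E_u)\le\iota.$$
Thus $\mathrm E_uP_{i,u}(A)\ge\mathrm E_0(\bar L1_{A\cap F})-\iota\ge P_0(A)-0.08-2\iota$, which proves (A.4).

If $P_0(A)<1/2$, the null regret is at least $\epsilon(l-1)(n_0+1)/2$. Otherwise $A$ has probability at least $0.4$ under the mixture. For $N\ge N_0$, at least $N/100$ visits have $u^TZ_t\ge2$ with probability at least $0.9$. Each such visit costs at least $\epsilon$ unless arm $i$ is pulled, so the mixture regret is at least $0.3\epsilon N/200$. In both cases, some instance has
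$$\mathrm E(R_N)\ge c\min\{\epsilon N,\ ld/(\lambda\epsilon)\}.\tag{A.5}$$
Taking $\epsilon=\min\{1/\lambda,\sqrt{ld/N}\}$ gives $\mathcal R_m\ge c\lambda^{-1}\min\{N,\sqrt{ldN}\}$, where $d\ge\min\{q,\sqrt p\}/2$.

*Part 2: the cost of learning.* If $q\le\lambda$, then $mq\le\lambda l$ and Part 1 suffices. Otherwise let $k$ be a power of two in $(m/4,m/2]$. Take disjoint Gaussian blocks $Z'$ and $Z$ of dimensions $\lfloor\lambda/4\rfloor$ and $d=\lfloor q/2\rfloor$.

By the Gilbert–Varshamov bound, there is a binary linear code of length $\lfloor\lambda/4\rfloor$ with $k$ words and relative distance at least $1/4$. Represent its words as unit sign vectors $w_1,\dots,w_k$, so that $w_j^Tw_{j'}\le1/2$ for $j\ne j'$. Let
$$E_j=\{w_j^TZ'\ge w_{j'}^TZ'+1/\lambda\text{ for all }j'\ne j\}.$$
These disjoint events have equal probability because the code is linear. Translation by $2w_j/\lambda$ maps the region where $w_j^TZ'$ is maximal into $E_j$. By a change of variables and Jensen's inequality,
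$$\sum_jP(E_j)\ge\mathrm E\exp\Big(-\frac2\lambda\max_jw_j^TZ'-\frac2{\lambda^2}\Big)\ge\frac12.$$

Draw $u_1,\dots,u_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Use standard Gaussian errors, and set
$$f_{2j-1}=w_j^TZ'/2,\qquad f_{2j}=f_{2j-1}+\epsilon u_j^TZ,\qquad\epsilon=\min\{\lambda^{-2},\sqrt{kd/(4\lambda N)}\}.$$
All remaining arms have mean $f_1-1/2$. These instances belong to $\mathcal P_m$.

Let $\bar u_j$ be the posterior mean before a given visit. Comparison with the instance $\epsilon=0$ bounds the mutual information between $(u_j)$ and the history by
$$\tfrac12N\epsilon^2\,\mathrm E\max_j(u_j^TZ)^2\le\tfrac12\lambda N\epsilon^2.$$
By independence of the signs and Pinsker's inequality, this information is at least $(d/2)\sum_j\mathrm E\|\bar u_j\|_2^2$. Hence $k^{-1}\sum_j\mathrm E\|\bar u_j\|_2\le1/2$.

On $E_j$, the optimal mean is at least $f_{2j-1}+\epsilon(u_j^TZ)_+$. The posterior mean of any arm is at most
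$$f_{2j-1}+\epsilon(\bar u_j^TZ)_++\sum_{j'}\{\epsilon\bar u_{j'}^TZ-1/(2\lambda)\}_+,$$
and the last sum has expectation at most $\epsilon\iota$. Since $Z$ is independent of $Z'$ and the history, the Bayes regret at every visit is at least
$$\frac\epsilon2\Big\{\frac1{2\sqrt{2\pi}}-\iota\Big\}\ge c\epsilon.$$
Thus $\mathcal R_m\ge c\lambda^{-2}\min\{N,\sqrt{mqN}\}$. The two parts together prove the theorem. □

### A.4. Proofs for Section 6

**Proof of Theorem 4.** In this proof $\lesssim$ hides a factor $(\lambda/\varpi)^C$. For $i\in\mathcal I_o$, let $\mathcal T_i$ be the set where arm $i$ leads every other arm by at least $\varpi^2/2$. Assumption 3 gives $P(\mathcal T_i)\ge\varpi/2$.

*Algorithm 1.* Run it on any $S\supseteq\mathcal I_o$, with $s=|S|$. By (4), for $i\in\mathcal I_o$,
$$\frac{\varpi^2}2\sum_{t<n}P(\mathcal T_i\setminus\{\pi_t=i\})\le\lambda^6\sqrt{sqn}.$$
So there is $n_1\lesssim sq$ such that, for $n>n_1$, the $[0,1]$-valued function $(n-1)^{-1}\sum_{t<n}1(\pi_t=i)$ has mean at least $\varpi/4$. By (L2), $W_{i,n}\succeq c\varpi^3n\Sigma$.

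Lemma 1 and (L1) now give $|x^T(\theta_{i,n}-\beta_i)|\le e_n$ for all $i\in\mathcal I_o$ outside a $P$-negligible set, where $e_n^2\lesssim q/n$. Enlarge $n_1$ so that $e_n\le\varpi/2$. A wrongly chosen competitive arm costs at most $2e_n$, on a set of probability at most $2e_n/\varpi$. These costs sum to $\lesssim q$.

Where an arm $i\in\mathcal I_u$ is chosen, $x^T\theta_{i,n}\ge f^*(x)-e_n$. Hence $x^T(\theta_{i,n}-\beta_i)\ge\{f^*(x)-f_i(x)\}/2$ there. Let $\rho_i$ and $h_i$ be this arm's cumulative conditional regret and cumulative cell probability after visit $n_1$. Lemma 1 and Proposition 3 give
$$\varpi h_i\le\rho_i\le C\lambda^3\sqrt q(1+\sqrt{h_i}),$$
so $\rho_i\lesssim q$. Including the first $n_1$ visits, the total is $\lesssim sq$.

*Algorithm 2.* Apply the proof of Theorem 2 with $S^*=\mathcal I_o$, so that $m\le1/\varpi$ and $\Delta=0$. Both $s$ and the number of cycles are $\lesssim1$. If $S$ omits a competitive arm, then $V(\mathcal I)-V(S)\ge\varpi^3/4$, and (A.2) gives $1/G\lesssim1$. Such cycles, and a final segment following one of them, cost $\lesssim p+l\sqrt p$. The same bound holds if no cycle is run.

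Consider a cycle with $S\supseteq\mathcal I_o$. Its refit block costs $\lesssim q$. The loss $\ell=V(\mathcal I)-V(\pi)$ is at most the sum of the losses of the $\lambda$ drawn policies, so its conditional expectation is $\lesssim q/T$. Apart from probes, the other blocks therefore have expected cost $\lesssim q$. So does a following final segment, whose length is below $16T$.

The event $\ell>G/s$ has probability $\lesssim q/(GT)$, and on it the probes cost at most $GT$. Off this event, $\nu(f^*-f_j)\le2\eta_j$ in every large cell. Every probed arm is non-competitive, so $g\le-\varpi+f^*-f_j$. By (2), for $\epsilon\le\varpi/\lambda$,
$$\nu(\chi_{2\epsilon}(g))\le2\epsilon e^{-\varpi/(2\epsilon)}+2\eta_j\le3\eta_j.$$
The second rule in (3) then stops the probe. Each probe uses $\lesssim\sqrt p$ pairs, and the cycle has expected cost $\lesssim q+l\sqrt p$.

*Lower bound.* With $\epsilon=1/\lambda$, the instances in Part 1 of the proof of Theorem 3 satisfy Assumption 3 for $\varpi=1/\lambda$. Apply (A.5). □

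## B. Ancillary lemmas and proofs

**Lemma 1.** *In Algorithm 1, let $W_{i,n}=\sum_{t<n}\int_{\{\pi_t=i\}}xx^TdP$. Outside a negligible event, the following holds for all $i\in S$ and $|S|\tau_0<n\le N$. We have $\beta_i\in\mathcal C_{i,n}$, and every $\theta\in\mathcal C_{i,n}$ satisfies $\|\theta-\beta_i\|^2_{W_{i,n}}\le16\lambda^2q$ and $\|\theta\|_\Sigma\le2$.*

**Proof.** Drop the subscripts on $W$ and $\hat W$. We may assume $\sum_t\|X_t\|^2_{\Sigma^{-1}}\le N\lambda^2p$. For $\|v\|_\Sigma=1$, set
$$\xi_t=\min\{(v^TX_t)^2/\lambda^2,1\}1(I_t=i).$$
The process $\exp\sum_t(\mathrm E_{t-1}\xi_t/2-\xi_t)$ is a supermartingale. By (L1) and the maximal inequality, with probability at least $1-e^{-z}$,
$$\|v\|_W^2\le2\|v\|_{\hat W}^2+2\lambda^2z+1\qquad\text{for all }n.$$
Take $z=Cq\lambda$ and a union bound over an $(N\lambda^2p)^{-1}$-net of the $2q$-sparse vectors with $\|v\|_\Sigma=1$. Then every $2q$-sparse $v$ satisfies $\|v\|_W^2\le2\|v\|_{\hat W}^2+Cq\lambda^3\|v\|_\Sigma^2$. Since $W\succeq\lambda^4q\Sigma$,
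$$\lambda^4q\|v\|_\Sigma^2\le\|v\|_W^2\le4\|v\|_{\hat W}^2.\tag{B.1}$$

Let $M=\sum_{t<n:I_t=i}\varepsilon_{i,t}X_t$. For a fixed set $J$ of at most $2q$ coordinates, Abbasi-Yadkori et al. (2011, Theorem 1) show that, with probability at least $1-e^{-z}$ and for all $n$,
$$\|M_J\|^2_{\{(\Sigma+\hat W)_{JJ}\}^{-1}}\le2z+\log\frac{\det(\Sigma+\hat W)_{JJ}}{\det\Sigma_{JJ}}.$$
The right side is at most $Cq\lambda$. A union bound over $J$ and (B.1) give $|v^TM|\le C\sqrt{q\lambda}\|v\|_{\hat W}$ for every $2q$-sparse $v$.

For $v=\hat\beta_{i,n}-\beta_i$, the least squares property gives $\|v\|^2_{\hat W}\le2v^TM$. Hence $\|v\|^2_{\hat W}\le Cq\lambda\le\lambda^2q$, and $\beta_i\in\mathcal C_{i,n}$. The triangle inequality and (B.1) give the remaining claims. □

**Lemma 2.** *For $\epsilon,\eta\in[1/(2N),1]$ and $\Omega=8\lambda/\epsilon$, there is an entire function $\phi$ such that, on the real line and for all $k\ge0$,*
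$$\chi_\epsilon\le\phi\le C(\chi_\epsilon+\eta),\qquad|\phi^{(k)}|\le C\sqrt\lambda\,\Omega^k(\chi_\epsilon+\eta).$$

**Proof.** Let $h(u)=\sin(u)/u=\frac12\int_{-1}^1e^{\mathrm i\omega u}d\omega$. Integration by parts gives $|h^{(j)}(u)|\le\min\{1,2/|u|\}$ for every $j\ge0$. Choose $a$ so that $\psi(t)=a\epsilon^{-1}h(4t/\epsilon)^{2\lambda}$ is a probability density. Since $h^{2\lambda}\ge c$ on $|u|\le\lambda^{-1/2}$, we have $a\le C\sqrt\lambda$. Leibniz's rule gives
$$|\psi^{(k)}(t)|\le a\epsilon^{-1}\Omega^k\min\{1,\epsilon/(2|t|)\}^{2\lambda}.$$

Set $\phi=\chi_\epsilon*\psi$. Jensen's inequality gives $\phi\ge\chi_\epsilon$. For the upper bounds, split $\int\chi_\epsilon(u-t)\psi^{(k)}(t)\,dt$ at $|t|=\epsilon$. On the inner part, $\chi_\epsilon(u-t)\le e\chi_\epsilon(u)$ by (2). This part is at most $2ea\Omega^k\chi_\epsilon(u)$, and at most $e\chi_\epsilon(u)$ when $k=0$.

On the outer part, $\chi_\epsilon(u-t)\le\chi_\epsilon(u)+|t|$. This part is at most $Ca4^{-\lambda}\Omega^k\{\chi_\epsilon(u)+1\}$, and $Ca4^{-\lambda}\le\eta$. The stated bounds follow. They also show that the Taylor series of $\phi$ at zero converges to $\phi$ everywhere. □
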